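\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cH}{\mathcal{H}_m}
\newcommand{\cU}{\mathcal{U}_m}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}_2(\mathbb{R}^n)}

\title{A Short Proof of the First Order Maximum Principle for\\ Mean Field Type Control Problems with Controlled Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the maximum principle of Bensoussan, Huang and Yam, in its Hilbert space form and in its mean field form. Controls are unconstrained, the drift and volatility are Lipschitz and G\^ateaux differentiable, and the costs have gradients of linear growth. The contraction that solves the state equation yields an exact penalty inequality. From it, Riesz's theorem produces the adjoint process and the optimality condition together. The state is never differentiated with respect to the control, and neither It\^o's formula nor an existence theorem for backward equations is used. We also recover the sufficient condition for affine dynamics under strong convexity, and show that uniqueness of the optimal control can fail when the drift is nonlinear in the state.
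\end{abstract}

\noindent\emph{Keywords:} Mean field type control; Maximum principle; Exact penalty; Adjoint process.

\noindent\emph{Subject Classification:} 93E20, 49N80, 49K45, 60H10.

\section{Introduction}

The stochastic maximum principle is a basic tool for control problems whose coefficients depend on the law of the state. Its classical forms are found in Bismut \cite{Bi}, Bensoussan \cite{Be} and Peng \cite{Pe}. For mean field versions, see Andersson-Djehiche \cite{AD}, Carmona-Delarue \cite{CD}, Acciaio-Backhoff-Carmona \cite{ABC}, Spille-Stannat \cite{SS} and Hafsi-Mekkaoui-Pham \cite{HMP}. For the Hilbert space formulation, see Bensoussan-Graber-Yam \cite{BGY} and Bensoussan-Tai-Yam \cite{BTY}.

Our subject is the main theorem of Bensoussan-Huang-Yam \cite[Theorems 1 and 3]{BHY}, the first order condition for an unconstrained control acting on both drift and volatility. We prove it in full; in the Hilbert space form we also drop the continuity of the derivatives. The idea is that a trajectory which misses the state equation by a small residual is close to a true state, so it can undercut the optimal cost by at most a constant times the norm of the residual. Differentiating this inequality along straight lines shows that the derivative of the cost is a bounded linear functional of the derivative of the residual. Its Riesz representative is the adjoint process.

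We know of three earlier routes to results of this kind. The usual one, followed in \cite{BHY,CD,HMP}, solves a linearized state equation, proves that the difference quotients of the state converge to its solution, solves the adjoint backward stochastic differential equation (BSDE), and pairs the two equations by It\^o's formula. The increment formula, which goes back to Rozonoer \cite{Ro}, saves the first two of these steps. It keeps the last two, and in its usual form it needs a Fr\'echet differentiable Lagrangian (see Remark~\ref{rem:frechet}). The proof below has none of the four steps.

The third route, by Lagrange multipliers, is the closest to ours. Backhoff-Silva \cite{BS} parametrize It\^o processes by their drift and volatility and identify multipliers with adjoint processes. We borrow this parametrization, and our Lemma~\ref{lem:dual} is a version of their Proposition 3.1. Jourani-Silva \cite{JS} obtain multipliers for G\^ateaux differentiable data from calmness, and deduce the weak maximum principle for standard stochastic control; the link between calmness and exact penalties is classical, see Clarke \cite{Cl}. They reach calmness through a metric regularity theorem whose hypothesis concerns the linearized constraint. Bo-Wang-Yu \cite{BWY} treat constrained mean field problems by a Fritz John rule based on Ekeland's principle. Our contribution is to remove this general theory from the argument: the only estimate needed is the error bound in Banach's fixed point theorem, which involves no derivative and comes with the construction of the state.

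Section~\ref{sec:2} fixes notation and Section~\ref{sec:3} states the problem. The maximum principle is proved in Section~\ref{sec:4}. Section~\ref{sec:5} proves the sufficient condition of \cite{BHY} for affine dynamics, and shows that its stated extension to dynamics nonlinear in the state holds only vacuously. Section~\ref{sec:6} transfers the results to mean field type control. The three lemmas are proved in the appendices.

\section{Problem Setting and Notations}\label{sec:2}

\subsection{Wasserstein space and derivatives of functionals}

Let $\cP$ be the set of probability measures on $\R^n$ with finite second moment, with the Wasserstein distance $W_2$. The linear functional derivative $\frac{dk}{d\nu}$ of a function $k$ on $\cP$ is used only through the identity
\begin{equation}\label{lfd}
k(\mu')-k(\mu)=\int_0^1\!\int_{\R^n}\frac{dk}{d\nu}\big((1-\theta)\mu+\theta\mu'\big)(\xi)\,d(\mu'-\mu)(\xi)\,d\theta .
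\end{equation}
We abbreviate $\partial k(\mu)(\xi):=D_\xi\frac{dk}{d\nu}(\mu)(\xi)$.

\subsection{Hilbert spaces}

Fix an atomless probability space $(\Omega,\mathcal A,\mathbb P)$ and $m\in\cP$. Put
\[
\cH:=L^2\big(\Omega;L^2_m(\R^n;\R^n)\big),\qquad \cU:=L^2\big(\Omega;L^2_m(\R^n;\R^d)\big).
\]
In these spaces and their products, the inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. An element $Y\in\cH$ is also a random vector on $(\R^n\times\Omega,m\otimes\mathbb P)$. We write $\bE$ for the expectation on this space and $Y\otimes m$ for the law of $Y$, so that $W_2(Y\otimes m,Y'\otimes m)\le\|Y-Y'\|$. A map is \emph{G\^ateaux differentiable} if at each point its directional derivatives exist in norm and form a bounded linear map. Constants may depend on $n$ and $d$ without mention.

\subsection{Wiener process and filtrations}

Let $w$ be an $n$-dimensional Wiener process. Fix $0\le t<T$ and $X\in\cH$ independent of the increments of $w$ after time $t$. Let $\cW^s$ be the completed $\sigma$-algebra generated by $X$ and by $w(r)-w(t)$, $t\le r\le s$, and put $\E_s:=\E[\,\cdot\,|\cW^s]$. The adapted elements of $L^2(t,T;\cH)$ and $L^2(t,T;\cU)$ form Hilbert spaces $\HH$ and $\UU$. In these and their products, the inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$. For $a\in\HH^n$ we write $\int a\,dw:=\sum_j\int a^jdw_j$.

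Besides the martingale property and the isometry of the It\^o integral, we use one fact from stochastic analysis, the martingale representation theorem: every $\cW^T$-measurable $\eta\in\cH$ can be written as
\begin{equation}\label{mrt}
\eta=\E_t\eta+\int_t^Ta\,dw\qquad\text{with }a\in\HH^n.
\end{equation}
This is the scalar theorem \cite[Section III.4]{JSh}, applied to the coordinates of $\eta$ in an orthonormal basis of $L^2_m(\R^n;\R^n)$.

\section{Formulation of the Control Problem}\label{sec:3}

\subsection{Control problem in Hilbert spaces}

The data are a map $B=(F,A):\cH\times\cU\times[0,T]\to\cH\times\cH^n$, whose components are the drift and the volatility, and costs $G:\cH\times\cU\times[0,T]\to\R$ and $G_T:\cH\to\R$. The problem is
\begin{equation}\label{prob}
\begin{aligned}
&\inf_{V\in\UU}\ J(V):=\int_t^TG(X^V(s),V(s),s)\,ds+G_T(X^V(T)),\\
&X^V(s)=X+\int_t^sF(X^V(r),V(r),r)\,dr+\int_t^sA(X^V(r),V(r),r)\,dw(r).
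\end{aligned}
\end{equation}
Its Lagrangian is
\[
\cL(Y,V,s;P,Q):=(P,F(Y,V,s))+(Q,A(Y,V,s))+G(Y,V,s),\qquad (P,Q)\in\cH\times\cH^n.
\]
Derivatives in the state and in the control are denoted by $D_X$ and $D_V$.

For \eqref{prob} to make sense, the data are measurable in $s$, and $B(Y,V,s)$ is $\cW^s$-measurable whenever $(Y,V)$ is. Gradients at time $s$ (at time $T$ for $G_T$) are taken in the subspace of $\cW^s$-measurable elements, which amounts to applying $\E_s$ to the usual gradients. This changes nothing when the usual gradients are adapted, as is tacit in \cite{BHY} and automatic in the mean field case.

\subsection{Mean field type control problem}

Let $f,\sigma^1,\dots,\sigma^n$ be $\R^n$-valued functions and $g$ a real function of $(x,\mu,v,s)\in\R^n\times\cP\times\R^d\times[0,T]$, all measurable in $s$. Let $g_T$ be a real function of $(x,\mu)$. The mean field type control problem is \eqref{prob} with
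\begin{equation}\label{lift}
\begin{aligned}
F(Y,V,s)&=f(Y,Y\otimes m,V,s),& A^j(Y,V,s)&=\sigma^j(Y,Y\otimes m,V,s),\\
G(Y,V,s)&=\bE\, g(Y,Y\otimes m,V,s),& G_T(Y)&=\bE\, g_T(Y,Y\otimes m).
\end{aligned}
\end{equation}

\section{Necessary Condition for Problem (\ref{prob}) on Hilbert Spaces}\label{sec:4}

We make the following assumptions, with constants $L,M>0$.

\medskip
\noindent\textbf{(H1)} The map $B(\cdot,\cdot,s)$ is G\^ateaux differentiable, $\|B(0,0,s)\|\le L$, and
\[
\|B(Y',V',s)-B(Y,V,s)\|\le L\big(\|Y'-Y\|+\|V'-V\|\big).
\]
\noindent\textbf{(H2)} The functionals $G(\cdot,\cdot,s)$ and $G_T$ are G\^ateaux differentiable, $|G(0,0,s)|\le M$, and
\[
\|D_XG(Y,V,s)\|+\|D_VG(Y,V,s)\|\le M(1+\|Y\|+\|V\|),\qquad \|D_XG_T(Y)\|\le M(1+\|Y\|).
\]

Assumptions (A1) and (A2) of \cite{BHY} imply these. Indeed, (A2) contains (H2), while (A1) asks for linear growth and for bounded partial G\^ateaux derivatives that are continuous along each fixed direction. Boundedness gives the Lipschitz estimate. Continuity gives joint differentiability, because
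\[
B(Y+\epsilon y,V+\epsilon v,s)-B(Y,V+\epsilon v,s)=\epsilon\int_0^1D_XB(Y+\theta\epsilon y,V+\epsilon v,s)\,y\,d\theta .
\]

We take the drift and volatility of the trajectory as the unknown. For $z=(b,a)$ in $\cZ:=\HH\times\HH^n$, let $Kz(s):=\int_t^sb\,dr+\int_t^sa\,dw$. The Cauchy-Schwarz inequality and the isometry give
\begin{equation}\label{K}
\|Kz(s)\|^2\le(1+T)\int_t^s\|z(r)\|^2dr .
\end{equation}
For every $(z,V)\in\cZ\times\UU$, define
\begin{align*}
\Phi(z,V)(s)&:=B(X+Kz(s),V(s),s),\\
I(z,V)&:=\int_t^TG(X+Kz(s),V(s),s)\,ds+G_T(X+Kz(T)).
\end{align*}
The state equation says exactly that $X^V=X+Kz$ with $z=\Phi(z,V)$, and then $J(V)=I(z,V)$. By \eqref{K}, (H2) and the mean value theorem, $I$ is Lipschitz on bounded sets. The derivatives of $\Phi$ and $I$ at $(z,V)$ in a direction $(\zeta,v)$ are
\begin{equation}\label{der}
\begin{aligned}
\Phi'(\zeta,v)&=D_XB\,K\zeta+D_VB\,v,\\
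I'(\zeta,v)&=(D_XG_T,K\zeta(T))+\langle D_XG,K\zeta\rangle+\langle D_VG,v\rangle,
\end{aligned}
\end{equation}
with the data evaluated along $(X+Kz,V)$. This is dominated convergence in $s$: the difference quotients of $B$ are bounded by $L(\|K\zeta(s)\|+\|v(s)\|)$, and those of $G$ by a product of two fixed functions in $L^2(t,T)$.

We need two elementary lemmas, proved in Appendices~\ref{app:A} and~\ref{app:B}. The first constructs the state. The second computes the adjoint of $K$.

\begin{lemma}\label{lem:fix}
Under (H1), there is an equivalent norm on $\cZ$ in which every $\Phi(\cdot,V)$ is a contraction of ratio $\frac12$. Its unique fixed point $z^V$ satisfies, with $C_0=C_0(L,T)$,
\begin{equation}\label{err}
\|z-z^V\|_2\le C_0\|z-\Phi(z,V)\|_2,\qquad (z,V)\in\cZ\times\UU .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:dual}
Let $\xi\in\cH$ be $\cW^T$-measurable and let $h\in\HH$. An element $p=(P,Q)\in\cZ$ satisfies
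\begin{equation}\label{weak}
\langle p,\zeta\rangle=(\xi,K\zeta(T))+\langle h,K\zeta\rangle\qquad\text{for all }\zeta\in\cZ
\end{equation}
if and only if, for an adapted version of $P$,
\begin{equation}\label{strong}
P(s)=\xi+\int_s^Th\,dr-\int_s^TQ\,dw,\qquad s\in[t,T].
\end{equation}
\end{lemma}

We can now prove the maximum principle, which contains \cite[Theorem 1]{BHY}.

\begin{theorem}\label{thm:mp}
Under (H1) and (H2), let $\hat V$ be optimal for Problem \eqref{prob}, with state $\hat X$. Then the BSDE
\begin{equation}\label{bsde}
P(s)=D_XG_T(\hat X(T))+\int_s^TD_X\cL\big(\hat X(r),\hat V(r),r;P(r),Q(r)\big)dr-\int_s^TQ\,dw
\end{equation}
has a unique solution $(P,Q)\in\HH\times\HH^n$, and this solution satisfies
\begin{equation}\label{opt}
D_V\cL\big(\hat X(s),\hat V(s),s;P(s),Q(s)\big)=0\quad\text{in }\cU,\qquad\text{a.e. }s\in[t,T].
\end{equation}
\end{theorem}

\begin{proof}
Put $\hat z:=z^{\hat V}$ and take all derivatives at $(\hat z,\hat V)$. Let $C_1$ be a Lipschitz constant of $I$ on the unit ball around this point.

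\emph{Step 1: the multiplier.} Fix $(\zeta,v)\in\cZ\times\UU$, and set $z_\epsilon:=\hat z+\epsilon\zeta$ and $V_\epsilon:=\hat V+\epsilon v$. Since $\hat z=\Phi(\hat z,\hat V)$, the residual is
\[
z_\epsilon-\Phi(z_\epsilon,V_\epsilon)=\epsilon\big(\zeta-\Phi'(\zeta,v)\big)+o(\epsilon).
\]
In particular $z^{V_\epsilon}\to\hat z$, by \eqref{err}. For small $|\epsilon|$, optimality and \eqref{err} give
\[
I(\hat z,\hat V)\le I(z^{V_\epsilon},V_\epsilon)\le I(z_\epsilon,V_\epsilon)+C_0C_1\|z_\epsilon-\Phi(z_\epsilon,V_\epsilon)\|_2 .
\]
Subtract $I(\hat z,\hat V)$, divide by $|\epsilon|$ and let $\epsilon\to0$ from each side. This yields
\[
|I'(\zeta,v)|\le C_0C_1\|\zeta-\Phi'(\zeta,v)\|_2 .
\]
Hence $\zeta-\Phi'(\zeta,v)\mapsto I'(\zeta,v)$ is a well-defined bounded linear functional on a subspace of $\cZ$. Riesz's theorem, applied on the closure of that subspace, gives $p=(P,Q)\in\cZ$ with
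\begin{equation}\label{mult}
I'(\zeta,v)=\langle p,\zeta-\Phi'(\zeta,v)\rangle\qquad\text{for all }(\zeta,v)\in\cZ\times\UU .
\end{equation}

\emph{Step 2: identification.} For any $p\in\cZ$, formulas \eqref{der} and the definition of $\cL$ turn \eqref{mult} into
\[
\langle p,\zeta\rangle=(D_XG_T,K\zeta(T))+\langle D_X\cL,K\zeta\rangle+\langle D_V\cL,v\rangle ,
\]
where $D_X\cL\in\HH$ and $D_V\cL\in\UU$ by (H1) and (H2). The case $\zeta=0$ is equivalent to \eqref{opt}. By Lemma~\ref{lem:dual}, the case $v=0$ is equivalent to \eqref{bsde}.

\emph{Step 3: uniqueness.} Put $N\zeta:=\Phi'(\zeta,0)$. As a derivative of the contraction in Lemma~\ref{lem:fix}, $N$ has norm at most $\frac12$ for the equivalent norm. By Step 2, the difference $q$ of two solutions of \eqref{bsde} satisfies $\langle q,\zeta\rangle=\langle q,N\zeta\rangle$ for all $\zeta$. Thus $\langle q,\zeta\rangle=\langle q,N^k\zeta\rangle\to0$, and $q=0$.
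\end{proof}

\begin{remark}\label{rem:frechet}
The proof differentiates only along fixed directions. The increment formula expands $\cL$ along $X^{V_\epsilon}-\hat X$, whose direction varies with $\epsilon$, and so relies on Fr\'echet differentiability. Directional continuity of the derivatives does not provide this. Take a unit vector $e\in\R^n$, $\psi(x):=|x|^2/(1+|x|^2)$ and $F(Y):=\|\psi(Y)\|\,e$, with the norm of $L^2(m\otimes\mathbb P)$. The derivative of $F$ along $y$ is continuous for $Y\ne0$ and vanishes at $Y=0$. It is bounded by $\|D\psi(Y)\cdot y\|$, so it is continuous at $0$ as well. But $F(1_Ee)=\frac12\|1_Ee\|\,e$ for every event $E$, so $(e,F(\cdot))$ is not Fr\'echet differentiable at $0$.
\end{remark}

\section{Sufficient Condition for Problem (\ref{prob}) on Hilbert Spaces}\label{sec:5}

The additional assumptions are as follows. In (H3), $\lambda>0$ and the gradients are taken at $(Y,V,s)$.

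\medskip
\noindent\textbf{(H1$'$)} (H1) holds and $B(\cdot,\cdot,s)$ is affine.

\noindent\textbf{(H2$'$)} $D_XG$ is $L$-Lipschitz in $(Y,V)$, and $D_XG_T$ is $L$-Lipschitz.

\noindent\textbf{(H3)} (i) For all $Y,V,v,s$ and for $y=0$,
\begin{equation}\label{conv}
G(Y+y,V+v,s)-G(Y,V,s)\ge(D_XG,y)+(D_VG,v)+\lambda\|v\|^2 .
\end{equation}
(ii) Inequality \eqref{conv} holds for all $y$ as well, and $G_T$ is convex.

\medskip
Case (a) below contains the second assertion of \cite[Theorem 2]{BHY}, and case (b) contains the first assertion when the dynamics are affine. For affine dynamics, the forward-backward system was also solved by a continuation method in Bensoussan-Huang-Tang-Yam \cite{BHTY}.

\begin{theorem}\label{thm:suff}
Assume (H1$'$) and (H2). There is a constant $C(L,T)$ with the following property. Suppose that either
\begin{itemize}
\item[(a)] (H3)-(ii) holds, or
\item[(b)] (H2$'$) and (H3)-(i) hold, with $\lambda\ge C(L,T)$.
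\end{itemize}
Then $J$ is strongly convex and Problem \eqref{prob} has a unique optimal control. The forward-backward system formed by the state equation, \eqref{bsde} and \eqref{opt} has a unique solution $(\hat X,\hat V,P,Q)\in\HH\times\UU\times\cZ$.
\end{theorem}

\begin{proof}
Let $V,v\in\UU$, $\zeta:=z^{V+v}-z^V$ and $y:=K\zeta$, and take derivatives at $(z^V,V)$. Since $\Phi$ is affine, $\zeta=\Phi'(\zeta,v)$, and $\zeta$ is linear in $v$ by uniqueness of fixed points. By \eqref{err} and \eqref{K}, $\|\zeta\|_2\le C_0L\|v\|_2$ and $\|y(s)\|\le c\|v\|_2$, where $c:=C_0L\sqrt{1+T}$. We claim that
\begin{equation}\label{sc}
J(V+v)-J(V)\ge I'(\zeta,v)+\gamma\|v\|_2^2
\end{equation}
for a constant $\gamma>0$. In case (a), integrate \eqref{conv} and use the convexity of $G_T$ to get $\gamma=\lambda$. In case (b), change first the control and then the state. By (H2$'$), inequality \eqref{conv} then holds with a loss of at most $L\|y\|\|v\|+\frac L2\|y\|^2$, and the gradient inequality for $G_T$ holds with a loss of at most $\frac L2\|y(T)\|^2$. So \eqref{sc} holds with $\gamma=1$ once
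\[
\lambda\ge C(L,T):=1+Lc\sqrt T+\tfrac L2(1+T)c^2 .
\]
Since $I'(\zeta,v)$ is linear in $v$, \eqref{sc} shows that the continuous functional $J$ is strongly convex on the Hilbert space $\UU$. It therefore has exactly one minimizer, and Theorem~\ref{thm:mp} gives a solution of the system.

Conversely, let $(X^V,V,p)$ solve the system. Step 2 above does not use optimality, so \eqref{mult} holds at $(z^V,V)$. Since $\zeta=\Phi'(\zeta,v)$, we get $I'(\zeta,v)=0$. By \eqref{sc}, $V$ is the optimal control, and Theorem~\ref{thm:mp} determines $p$.
\end{proof}

\begin{remark}\label{rem:counter}
The first assertion of \cite[Theorem 2]{BHY} claims a unique optimal control for $\lambda\ge C(L,T)$ when $B$ is affine in the control but possibly nonlinear in the state. There the same $L$ is also a Lipschitz constant of $D_VG$, which forces $\lambda\le L/2$. Read literally, the assertion is thus vacuously true with $C(L,T)=L$. No choice of constant gives it content, since its conclusion can fail for every $L$, $T$ and $0<\lambda\le L/2$.

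To see this, let $\phi\in C^1(\R)$ be even, with $|\phi'|\le1$ and $\phi(r)=|r|^{3/2}$ near $0$. Take $n=2$, $d=1$, $X=0$, $A=0$ and
\[
F(Y,V,s)=L\big(V,-\phi(\bE Y^1)\big),\qquad G(Y,V,s)=\lambda\|V\|^2,\qquad G_T(Y)=L\,\bE Y^2,
\]
where $Y^1,Y^2$ are the coordinates of $Y$. These data satisfy (A1$'$)-(i), (A2$'$) and (A3) of \cite{BHY}, and
\[
J(V)=\lambda\|V\|_2^2-L^2\int_t^T\phi\Big(L\int_t^s\bE V(r)\,dr\Big)ds .
\]
This functional is even and $J(0)=0$. For a small constant control $\epsilon>0$ it equals $\lambda(T-t)\epsilon^2-c'\epsilon^{3/2}<0$, with $c'>0$ independent of $\epsilon$. So $J$ is not convex, and any minimizer $V$ is nonzero and has $-V$ as a second minimizer. The step of \cite{BHY} that fails is estimate (25), the Lipschitz dependence of the adjoint process on the control. The example has the form \eqref{lift}, so the same comments apply to the first assertion of \cite[Theorem 4]{BHY}.
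\end{remark}

\section{Application to Mean Field Type Control Problems}\label{sec:6}

We now take the data \eqref{lift}. Let $k$ stand for any of $f,\sigma^j,g,g_T$; variables on which a function does not depend are ignored. We assume that $|k(0,\delta_0,0,s)|\le l$, and that $D_xk$, $D_vk$ and $\partial k$ exist and are continuous in $(x,\mu,v,\xi)$. We also assume the following bounds, with constants $l,l'>0$.

\medskip
\noindent\textbf{(B1)} For $k=f,\sigma^j$, the three derivatives are bounded by $l$.

\noindent\textbf{(B2)} For $k=g,g_T$, they are bounded by $l'(1+|x|+W_2(\mu,\delta_0)+|v|+|\xi|)$.

\medskip
All of this is contained in the assumptions of the same names in \cite{BHY}. Define
\[
\ell(x,\mu,v,s;p,q):=p\cdot f(x,\mu,v,s)+\sum_{j=1}^nq^j\cdot\sigma^j(x,\mu,v,s)+g(x,\mu,v,s).
\]
A bar marks a copy of a random variable on a second factor $(\R^n\times\Omega,m\otimes\mathbb P)$, and $\bar\bE$ integrates over that factor. The following chain rule is proved in Appendix~\ref{app:C}, by essentially the computation of \cite{BHY}.

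\begin{lemma}\label{lem:lift}
Under (B1) and (B2), the data \eqref{lift} satisfy (H1), with $L$ depending only on $l$, and (H2). With $\mu=Y\otimes m$,
\begin{equation}\label{grad}
\begin{aligned}
D_V\cL(Y,V,s;P,Q)&=D_v\ell(Y,\mu,V,s;P,Q),\\
D_X\cL(Y,V,s;P,Q)&=D_x\ell(Y,\mu,V,s;P,Q)+\bar\bE\big[\partial\ell(\bar Y,\mu,\bar V,s;\bar P,\bar Q)(Y)\big],\\
D_XG_T(Y)&=D_xg_T(Y,\mu)+\bar\bE\big[\partial g_T(\bar Y,\mu)(Y)\big].
\end{aligned}
\end{equation}
\end{lemma}

These gradients are $\cW^s$-measurable whenever their arguments are. Substituting them into Theorem~\ref{thm:mp} gives the next result, which contains \cite[Theorem 3]{BHY}.

\begin{theorem}\label{thm:mf}
Under (B1) and (B2), let $V$ be optimal for the mean field type control problem \eqref{prob}--\eqref{lift}. Let $Y$ be its state and $\mu_s:=Y(s)\otimes m$. Then the equation
\begin{align*}
P(s)={}&D_xg_T(Y(T),\mu_T)+\bar\bE\big[\partial g_T(\bar Y(T),\mu_T)(Y(T))\big]-\int_s^TQ\,dw\\
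&+\int_s^T\Big(D_x\ell\big(Y(r),\mu_r,V(r),r;P(r),Q(r)\big)\\
&\qquad\qquad+\bar\bE\big[\partial\ell\big(\bar Y(r),\mu_r,\bar V(r),r;\bar P(r),\bar Q(r)\big)(Y(r))\big]\Big)dr
\end{align*}
has a unique solution $(P,Q)\in\HH\times\HH^n$, and
\[
D_v\ell\big(Y(s),\mu_s,V(s),s;P(s),Q(s)\big)=0\qquad ds\otimes dm\otimes d\mathbb P\text{-a.e.}
\]
\end{theorem}

For the sufficient condition we use the following assumptions, with $\lambda>0$.

\medskip
\noindent\textbf{(B1$'$)} (B1) holds, and $f,\sigma^j$ are affine functions of $\big(x,\int\xi\,d\mu(\xi),v\big)$.

\noindent\textbf{(B2$'$)} $D_xg$, $\partial g$, $D_xg_T$ and $\partial g_T$ are $l$-Lipschitz in $(x,\mu,v,\xi)$.

\noindent\textbf{(B3)} (i) The function $g-\lambda|v|^2$ is convex in $v$.

\noindent(ii) For $k=g$, and for $k=g_T$ with the terms in $v$ omitted, $\frac{dk}{d\nu}$ is convex in $\xi$ and
\[
k(x',\mu',v',s)-k(x,\mu,v,s)\ge D_xk\cdot(x'-x)+\int\frac{dk}{d\nu}\,d(\mu'-\mu)+D_vk\cdot(v'-v)+\lambda|v'-v|^2,
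\]
where the derivatives are taken at $(x,\mu,v,s)$.

\begin{theorem}
Assume (B1$'$) and (B2). Suppose that either (B3)-(ii) holds, or (B2$'$) and (B3)-(i) hold with $\lambda\ge C(l,T)$ for a suitable constant $C(l,T)$. Then the conclusions of Theorem~\ref{thm:suff} hold for the mean field type control problem. In particular, it has a unique optimal control.
\end{theorem}

\begin{proof}
Assumption (B1$'$) gives (H1$'$), and (B3)-(i) gives (H3)-(i). By \eqref{grad} with $P=Q=0$, (B2$'$) gives (H2$'$) with a constant depending only on $l$. Under (B3)-(ii), take $\mu=Y\otimes m$ and $\mu'=(Y+y)\otimes m$. Convexity in $\xi$ yields
\[
\int\frac{dk}{d\nu}\,d(\mu'-\mu)=\bar\bE\Big[\frac{dk}{d\nu}(\bar Y+\bar y)-\frac{dk}{d\nu}(\bar Y)\Big]\ge\bar\bE\big[\partial k(\bar Y)\cdot\bar y\big].
\]
Insert this into (B3)-(ii) at $(x,v)=(Y,V)$ and $(x',v')=(Y+y,V')$, and apply $\bE$. By \eqref{grad} and Fubini's theorem, the result is (H3)-(ii). Theorem~\ref{thm:suff} now applies in both cases.
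\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:fix}}\label{app:A}

By (H1) and \eqref{K}, $\Phi(\cdot,V)$ maps $\cZ$ into itself. We use the classical weighted norm $|z|_\beta^2:=\int_t^Te^{-\beta s}\|z(s)\|^2ds$, with $\beta:=4L^2(1+T)$. By (H1), \eqref{K} and Fubini's theorem,
\[
|\Phi(z,V)-\Phi(z',V)|_\beta^2\le L^2(1+T)\int_t^T\|z(r)-z'(r)\|^2\int_r^Te^{-\beta s}ds\,dr\le\tfrac14|z-z'|_\beta^2 .
\]
Banach's theorem gives $z^V$, and $|z-z^V|_\beta\le|z-\Phi(z,V)|_\beta+\frac12|z-z^V|_\beta$. This proves \eqref{err} with $C_0=2e^{\beta T/2}$. \qed

\section{Proof of Lemma~\ref{lem:dual}}\label{app:B}

By \eqref{mrt}, write $\eta:=\xi+\int_t^Th\,dr$ as $\E_t\eta+\int_t^TQ_0\,dw$, and put
\[
P_0(s):=\E_s\Big[\xi+\int_s^Th\,dr\Big]=\E_s\eta-\int_t^sh\,dr .
\]
Since $\E_s\eta=\eta-\int_s^TQ_0\,dw$, the pair $(P_0,Q_0)$ satisfies \eqref{strong}. No other pair does: applying $\E_s$ to \eqref{strong} determines $P$, and the isometry then determines $Q$. For $\zeta=(b,a)\in\cZ$,
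\[
(\xi,K\zeta(T))+\langle h,K\zeta\rangle=\int_t^T\Big(\xi+\int_s^Th\,dr,\,b(s)\Big)ds+\Big(\eta,\int_t^Ta\,dw\Big)=\langle P_0,b\rangle+\langle Q_0,a\rangle .
\]
The first equality uses Fubini's theorem and the orthogonality of $h(s)$ to $\int_s^Ta\,dw$. The second uses the adaptedness of $b$ and the isometry. So \eqref{weak} also holds exactly when $p=(P_0,Q_0)$. \qed

\section{Proof of Lemma~\ref{lem:lift}}\label{app:C}

We suppress $s$. For $Y,y\in\cH$ and $V,u\in\cU$, put $Y_\epsilon:=Y+\epsilon y$, $V_\epsilon:=V+\epsilon u$, $\mu_\epsilon:=Y_\epsilon\otimes m$ and $\mu_{\epsilon,\theta}:=(1-\theta)\mu_0+\theta\mu_\epsilon$. Then $W_2(\mu_{\epsilon,\theta},\mu_0)\le|\epsilon|\,\|y\|$. By \eqref{lfd} and the fundamental theorem of calculus,
\begin{align*}
\frac{k(Y_\epsilon,\mu_\epsilon,V_\epsilon)-k(Y,\mu_0,V)}{\epsilon}
={}&\int_0^1\big[D_xk(Y_{\rho\epsilon},\mu_\epsilon,V_{\rho\epsilon})\,y+D_vk(Y_{\rho\epsilon},\mu_\epsilon,V_{\rho\epsilon})\,u\big]d\rho\\
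&+\int_0^1\!\!\int_0^1\bar\bE\big[\partial k(Y,\mu_{\epsilon,\theta},V)(\bar Y_{\rho\epsilon})\,\bar y\big]d\rho\,d\theta .
\end{align*}
Let $0<|\epsilon|\le1$ and $R:=|y|+|u|+\|y\|\in L^2(m\otimes\mathbb P)$. For $k=f,\sigma^j$, the right side is bounded by $C(l)R$, and the choice $\epsilon=1$ gives the Lipschitz estimate in (H1). For $k=g,g_T$, it is bounded by the integrable function $C(l')R\,(1+|Y|+|V|+\|Y\|+R)$.

Apply dominated convergence, first to the inner integrals and then under $\bE$. As $\epsilon\to0$, the quotient tends to
\[
D_xk(Y,\mu_0,V)\,y+D_vk(Y,\mu_0,V)\,u+\bar\bE\big[\partial k(Y,\mu_0,V)(\bar Y)\,\bar y\big],
\]
in $L^2$ for $k=f,\sigma^j$ and in $L^1$ for $k=g,g_T$. The limit is a bounded linear function of $(y,u)$, so $B$, $G$ and $G_T$ are G\^ateaux differentiable. Multiply the limit by $P$, $Q^j$ or $1$ as appropriate, apply $\bE$, and exchange the barred and unbarred variables in the last term. This gives \eqref{grad}. The growth bounds in (H2) follow from \eqref{grad} with $P=Q=0$ and from (B2). \qed

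\end{document}
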